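\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Profit versus delay in two-sided matchings with divisible and indivisible customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-sided queueing model of Vaze and Nair, in which a platform posts prices, matches waiting customers to waiting servers, and earns a concave utility of each slot's revenue. For fractional matchings, they obtained a sub-optimality gap of $O((\log U/U)^2)$ at mean delay $O(U)$, with a further penalty when servers are scarce. We assume smooth concave demand, smooth strictly concave utility, light-tailed arrivals, and a server buffer $\bar S\ge U$, with $U$ large. For fractional matchings, we achieve a gap of $O(1/U^2)$ at mean customer queue length $U$, whether or not servers are scarce. We then remove the fractional relaxation. The optimal plan for indivisible customers uses at most two batch sizes, each with its own price. Depending on the plan, our gap to it is of order $U^{-2}$, $U^{-2}+\bar S^{-1}$, $e^{-cU}$, or $e^{-cU}+\bar S^{-2}$. Under a non-degeneracy condition satisfied by Poisson arrivals, no policy improves on the polynomial terms. The exponential terms are also necessary, up to the value of $c$, if the plan has no idle slots. When the plan has two positive batch sizes, every static price loses a constant.
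\end{abstract}

\section{Introduction}

A ride hailing or delivery platform keeps two queues, one of customers and one of servers. It controls the flow of customers through a posted price, and it decides in each time slot which customers to match. If the platform's utility is concave in the revenue of a slot, it prefers a steady revenue stream. To absorb the randomness of arrivals it must then keep customers waiting, so higher profit comes with longer delay.

We consider the queueing model of Vaze and Nair~\cite{VN}. Servers arrive at a fixed rate into a buffer of size $\bar S$. A customer commits to the price posted on arrival, and pays it when matched. We ask how much profit must be given up if the mean customer queue length is at most $U$. We treat both the \emph{divisible} model analysed in~\cite{VN}, where fractions of customers may be matched, and the \emph{indivisible} model that it relaxes.

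\noindent{\bf Prior Work:}
For the divisible model, \cite[Theorem~10]{VN} combines a static price with two matching rates, following an approach used for energy harvesting in~\cite{SK}. The resulting gap is $O((\log U/U)^2)$. When the supply of servers is a binding constraint, the price is raised by $\epsilon$, at an extra cost of $O(\epsilon)$. No lower bound on the gap is given. The delay-constrained problem and the integrality of matchings are set aside in \cite[Remarks~7 and~8]{VN}.

More is known for a single queue. Berry and Gallager~\cite{BG} showed that a strictly convex service cost forces a gap of $\Omega(1/U^2)$. Neely~\cite{Neely} showed that piecewise linear costs can allow an exponentially small gap. Sukumaran~\cite{Suk} studied these tradeoffs for monotone policies, including the case of integer batch sizes. Kim and Randhawa~\cite{KR} showed that a two-price policy is order-optimal up to a logarithmic factor. Qu and Varma~\cite{QV} recently removed this factor for an $M/M/1$ queue with controlled arrivals, using a gradually varying arrival rate. They also proved matching lower bounds in both the polynomial and the exponential regime.

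For two-sided queues with prices on both sides and additive profit, Varma et al.~\cite{VBMW} showed that the loss at market size $n$ is $O(\sqrt n)$ for static prices and $O(n^{1/3})$ for dynamic prices. Huang and Neely~\cite{HN} showed that two prices suffice, and may be needed, to maximize the profit of an access point facing general demand.

The pricing results above credit revenue additively, so the prices accepted by waiting customers have no effect on later decisions. In the model of~\cite{VN}, these prices are part of the state, since the utility of a slot depends on which customers leave together.

\noindent{\bf Our Contributions:}
All our results assume smooth primitives and light-tailed arrivals (Assumption~\ref{ass:main}), and $U\le\bar S$. The guarantees for our algorithm hold once $U$ exceeds a constant. Gaps are measured from the best profit attainable as $U$ and $\bar S$ grow, in the model under consideration.

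\subsubsection{Divisible customers}
We achieve a gap of $O(1/U^2)$. This removes both the factor $\log^2U$ and the $O(\epsilon)$ penalty of~\cite{VN}. For non-degenerate arrivals (Assumption~\ref{ass:noise}), no dynamic pricing and matching policy has a better order. Under the same assumption, if servers have positive marginal value, every static price has gap $\Omega(1/\bar S)$.

\subsubsection{Indivisible customers}
We identify the optimal profit. It is described by a plan that uses either one batch size, or two consecutive sizes with a lower price for the larger batch. One algorithm achieves the four rates listed in~\eqref{eq:rates}, which cover every instance. In particular, with two batch sizes and spare servers, the gap is exponentially small in $U$.

For non-degenerate arrivals, we prove lower bounds that match all the polynomial terms. They also match the exponential terms, up to the constant in the exponent, if the plan has no idle slots. Finally, when both batch sizes are positive, every static price loses a constant. Thus the near optimality of static pricing found in~\cite{VN} depends on the fractional relaxation.

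\section{Queueing Model}

\subsection{Model and Preliminaries}

Time is slotted and the system starts empty. Let $S(t)$ and $C(t)$ be the numbers of waiting servers and customers. In slot $t$, the platform posts a price $p(t)\in[0,\bar p]$. It also matches a \emph{batch} $M(t)$ of waiting customers, of size $m(t)\le\min\{S(t),C(t)\}$. Then $A(t)$ servers and $B(t)$ customers arrive, and
\begin{align*}
S(t+1)&=\min\{S(t)-m(t)+A(t),\bar S\},\\
C(t+1)&=C(t)-m(t)+B(t).
\end{align*}
Given the past and the current decisions, $A(t)$ and $B(t)$ are independent. They are distributed as nonnegative integer random variables $A$ and $B_{p(t)}$, where $\E A=\lambda>0$ and $\E B_p=\mu(p)$.

Customer $i$ pays the price $p_i$ posted when it arrived, so the revenue of slot $t$ is $y(t)=\sum_{i\in M(t)}p_i$. In the indivisible model, batch sizes lie in $\mathbb K=\mathbb Z_+$. In the divisible model, they lie in $\mathbb K=\mathbb R_+$, and sums over a batch are weighted by the fractions matched.

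Policies may be randomized and history dependent. For a utility function $V$, the profit of a policy is
\[
\bV=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E V(y(t)).
\]
For a process $X$, write $\avg X=\limsup_T\frac1T\sum_{t<T}\E X(t)$. Let $\bV_\opt$ be the supremum of $\bV$ over policies with $\avg C<\infty$. We are interested in policies with $\avg C\le U$.

\begin{assumption}\label{ass:main}
(i) $\mu$ is continuous and concave on $[0,\bar p]$, with $\mu(\bar p)=0$. On $(0,\bar p)$ it is $C^2$, with $\mu'<0$.
(ii) $V$ is continuous on $\mathbb R_+$, with $V(0)=0$. On $(0,\infty)$ it is $C^2$, with $V'>0>V''$.
(iii) For some $\gamma_0>0$, both $\E e^{\gamma_0A}$ and $\sup_p\E e^{\gamma_0B_p}$ are finite.
\end{assumption}

Posting $\bar p$ stops customer arrivals, and we call this \emph{closing} the market. Throughout, $c$ and $K$ are positive constants that may change from line to line. They depend on the primitives, but not on $U$, $\bar S$ or the policy.

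\subsection{A universal upper bound}

Give a customer who accepted price $p$ the \emph{weight} $h(p)=1/\mu(p)$. The mean weight arriving in a slot is then $1$ for \emph{every} price $p<\bar p$. Weight is therefore a resource with a fixed supply rate, just like servers.

The function $h$ is increasing and strictly convex. By Jensen's inequality, a batch with size $m$, revenue $y$ and total weight $w$ satisfies
\begin{equation}\label{eq:F}
V(y)\le F(m,w):=V\big(m\,\mu^{-1}(m/w)\big),
\end{equation}
with equality if all its prices coincide. Here $F(0,0)=0$, and $(m,w)$ lies in the cone $\Gamma=\{0\le m\le\mu(0)w\}$. Let $\cD=\{(m,w)\in\Gamma:m\in\mathbb K\}$, and define
\begin{equation}\label{eq:static}
\bV^\star=\sup\{\E F(m,w):\ \E w\le1,\ \E m\le\lambda\},
\end{equation}
where the supremum is over distributions on $\cD$.

\begin{lemma}\label{lem:ub}
Under Assumption~\ref{ass:main}, every policy has $\bV\le\bV^\star$.
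\end{lemma}
\begin{proof}
Let $w(t)$ be the weight of $M(t)$. Departures cannot exceed arrivals, so $\sum_{t<T}\E w(t)\le T$ and $\sum_{t<T}\E m(t)\le\lambda T$. The distribution of $(m(t),w(t))$ at a uniformly chosen $t<T$ is thus feasible in~\eqref{eq:static}. Now apply~\eqref{eq:F}.
\end{proof}

The next lemma describes the solution of~\eqref{eq:static}. Its proof, and all remaining proofs, are in the appendices.

\begin{lemma}\label{lem:plan}
Under Assumption~\ref{ass:main}, there exist $\nu>0$ and $\eta\ge0$ such that
\[
\ell(m,w):=\bV^\star+\nu(w-1)+\eta(m-\lambda)-F(m,w)
\]
is nonnegative on $\cD$. For any such pair, let $\cZ$ be the set of zeros of $\ell$ in $\cD$. Then:
\begin{enumerate}
\item[(a)] $\cZ$ is a single point or, in the indivisible model only, a pair $(k,w_k),(k+1,w_{k+1})$. Each zero $(j,w_j)$ other than the origin has $j>0$ and $w_j=jh(p_j^\star)$ for some $p_j^\star\in(0,\bar p)$.
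\item[(b)] Each such price satisfies $V'(jp_j^\star)=\nu h'(p_j^\star)$. In the divisible model, also $p_j^\star V'(jp_j^\star)=\nu h(p_j^\star)+\eta$. If $\cZ$ is a pair, then $p^\star_{k+1}<p^\star_k$ when $k\ge1$, and $w_{k+1}>w_k$ when $\eta=0$.
\item[(c)] Problem~\eqref{eq:static} has a unique optimal distribution. It is supported on $\cZ$, with $\E w=1$ and $\eta(\lambda-\E m)=0$.
\item[(d)] On $\cD$, $\ell\ge c\min\{\delta,\delta^2\}$, where $\delta$ is the distance to $\cZ$.
\end{enumerate}
\end{lemma}

We fix such a pair $(\nu,\eta)$, with $\eta>0$ if that is possible. Thus $\eta>0$ means that servers have positive marginal value.

We call the optimal distribution the \emph{plan}. Let $J$ be the set of batch sizes it uses, $\theta_j$ the probability of size $j$, and $\bar m=\sum_j j\theta_j$. Size $0$ is an idle slot. The plan is called
\begin{itemize}
\item \emph{tight} if $\bar m=\lambda$, and \emph{slack} otherwise;
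\item \emph{balanced} if $w_j=1$ for all $j\in J$, that is, if each price attracts exactly one batch per slot on average;
\item \emph{rigid} if the model is indivisible, $\lambda$ is an integer, and $\eta>0$.
\end{itemize}
A plan with one size is balanced. A rigid plan has the single size $\lambda$. By Lemma~\ref{lem:plan}(b), a balanced plan with two sizes has $\eta>0$, so it is tight.

In the divisible model, the plan is always balanced and not rigid. Moreover, $\bV^\star=V(p^\star\mu(p^\star))$, where $p^\star$ maximizes $p\mu(p)$ subject to $\mu(p)\le\lambda$. This is the benchmark used in~\cite{VN}. In the indivisible model, $\bV^\star$ can be smaller.

\begin{remark}
As a numerical illustration of the indivisible model, let $V(y)=\sqrt y$, $\mu(p)=\beta(1-p)$ and $\lambda\ge2$. Over the range $2.2\le\beta\le3.7$, the plan has $J=\{1,2\}$, with $p_1^\star\approx0.536$ and $p_2^\star\approx0.467$. It is slack and unbalanced.
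\end{remark}

Our results are stated in terms of the following rates, for $b>0$:
\begin{equation}\label{eq:rates}
\Phi_b=\begin{cases}
U^{-2}&\text{balanced, not rigid},\\
U^{-2}+\bar S^{-1}&\text{rigid},\\
e^{-bU}&\text{unbalanced, slack},\\
e^{-bU}+\bar S^{-2}&\text{unbalanced, tight}.
\end{cases}
\end{equation}

\section{A Near Optimal Algorithm}

The algorithm keeps one \emph{class} of customers for each positive size in the plan, and steers each queue towards a target level. Choosing between the sizes and prices of the plan incurs no loss $\ell$. A queue that can be steered in this way is given a constant drift. Perturbing a price or a fractional batch size incurs a quadratic loss. A queue that needs such perturbations is given a drift that is small except near the ends of its range.

\begin{table*}[t]
\centering
\caption{Parameters of algorithm $\cB$. In Case 7, $k=\lambda-1$, and the term $|d_k|/w_k$ is omitted if $k=0$.}
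\label{tab:alg}
\begin{tabular}{clllll}
\hline
Case&Plan&Shift $s$&Rule for classes&Rule for servers&$N$\\
\hline
1&divisible, slack&$-d_C/\kappa$&graded&graded&$U$\\
2&indivisible, one size, slack&$0$&graded&graded&$U$\\
3&divisible and tight, or two sizes and balanced&$-d_S$&graded&graded&$U$\\
4&rigid&$0$&graded&free&$\min\{\bar S,U^2\}$\\
5&unbalanced, slack&$-d_C/\kappa$&bi-modal&bi-modal&$U$\\
6&unbalanced, tight&$-d_S-d_C/\kappa$&bi-modal&graded&$\min\{\bar S,e^{\gamma U}\}$\\
7&indivisible, one size, tight, not rigid&$-|d_S|-|d_k|/w_k$&graded&graded&$U$\\
\hline
\end{tabular}
\end{table*}

Every instance falls in exactly one row of Table~\ref{tab:alg}. In the boundary Case~7, $\cZ$ also has a point of size $\lambda-1$, as shown in Appendix~\ref{app:main}. There we add this size to $J$, with $\theta_{\lambda-1}=0$, and proceed as with two sizes.

Put $\kappa=w_{k+1}-w_k$ if $J=\{k,k+1\}$, and $\kappa=1/\bar m$ if there is one size. An unbalanced plan has $\kappa\neq0$. Let $J_+=J\setminus\{0\}$ and $\mu_j=\mu(p_j^\star)$. The positive constants $\epsilon,d_{\max},a_0,\gamma$ are chosen in Appendix~\ref{app:main}.

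\emph{State.} Let $C_j$ be the number of waiting customers of class $j\in J_+$. The algorithm also keeps a counter $\hat S\le S$ of servers that it allows itself to use. Define the coordinates
\[
Y_j=\frac{C_j-\lfloor U/5\rfloor}{\mu_j},\qquad Y_S=\hat S-\frac N2,
\]
except that in Case~6, $Y_S=\hat S-N/2-\kappa^{-1}\sum_{j\in J_+}Y_j$. Their widths are $L_j=\epsilon U$ and $L_S=\epsilon N$.

A coordinate with value $z$ and width $L$ is \emph{safe} if $z^2<L^2-L^{3/2}$. Its desired drift is given by one of three rules:
\begin{equation}\label{eq:rules}
d(z)=\begin{cases}
-a_0z/(L^2-z^2)&\text{(graded)},\\
-d_{\max}\operatorname{sgn}(z)&\text{(bi-modal)},\\
0&\text{(free)}.
\end{cases}
\end{equation}
The bi-modal rule is of the type used in~\cite{BG,SK,VN}. The graded rule is an analogue of the arrival rate control of~\cite{QV}. We write $d_j$ and $d_S$ for the desired drifts, and $d_C=\sum_{j\in J_+}d_j$.

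\medskip
\noindent{\bf Algorithm} $\cB$: Repeat the three phases below. Outside the run phase, update $\hat S\leftarrow\min\{\hat S-m+A,N\}$. To \emph{clear} some customers means to close the market and match them as fast as $\hat S$ permits.

\emph{Fill.} Set $\hat S=0$. For each $j\in J_+$ in turn, post $p_j^\star$ and assign arrivals to class $j$, with no matching, until $C_j\ge\lfloor U/5\rfloor$; then clear the surplus. Keep the market closed until $\hat S\ge N/2$, and set $\hat S=N/2$. All coordinates are now zero.

\emph{Run.} While all coordinates are safe, and for at most $\lceil e^U\rceil$ slots, take $s$ from Table~\ref{tab:alg} and do the following.
\begin{enumerate}
\item With one size, match $\bar m+s$ customers. With two sizes, choose size $k+1$ with probability $\theta_{k+1}+s$ and size $k$ otherwise, and match that many customers of the corresponding class. Serve each class in order of arrival. Let $b_j$ be the mean number of class $j$ customers matched.
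\item For $j\in J_+$, put $\alpha_j=b_j/\mu_j+d_j$, and let $1+u=\sum_j\alpha_j$. With probability $\alpha_j/(1+u)$, post the price $\mu^{-1}((1+u)\mu_j)$ and assign the slot's arrivals to class $j$.
\item Update $\hat S\leftarrow\hat S-m+\rho A$. Here $\rho=1$ in Case~6, and $\rho=(\bar m+s+d_S)/\lambda$ otherwise.
\end{enumerate}

\emph{Flush.} Set $\hat S=0$ and clear all customers.

\medskip
We can now state our main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, in either model, there are constants $U_0,K,c>0$ such that for all $U_0\le U\le\bar S$, algorithm $\cB$ has $\avg C\le U$, mean customer delay $O(U)$, and
\[
\bV_\cB\ \ge\ \bV^\star-K\Phi_c\ \ge\ \bV_\opt-K\Phi_c .
\]
In particular, $\bV_\cB\ge\bV_\opt-K/U^2$ in the divisible model, both when $\lambda>\mu(p^\star)$ and when $\lambda=\mu(p^\star)$.
\end{theorem}

\emph{Proof Sketch:} During a run, each coordinate has exactly its desired drift. By Lemma~\ref{lem:plan}(b), the first order effects of all perturbations cancel. The loss in a run is then controlled by the squares of the graded drifts alone. Filling and flushing cost $O(N)$ per cycle, and Lemma~\ref{lem:exit} shows that runs are long enough to absorb this cost. The full proof is in Appendix~\ref{app:main}.

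\begin{lemma}\label{lem:exit}
Given $H\ge1$ and $d_{\max}>0$, there are $a_0,L_0,K,c>0$ with the following property. Let $L\ge L_0$, let $Y$ be adapted to a filtration $(\cF_t)$ with $Y(0)=0$, and let $\tau$ be a bounded stopping time. Suppose that on $\{t<\tau\}$, $Y(t)$ is safe and $\Delta=Y(t+1)-Y(t)$ satisfies
\[
\E[\Delta\mid\cF_t]=d(Y(t)),\qquad \E[e^{|\Delta|/H}\mid\cF_t]\le H.
\]
Then $\Prob(Y(\tau)\text{ is not safe})\le K\psi\,\E\tau$, where $\psi$ equals $L^{-4}$, $e^{-cL}$ or $L^{-2}$ for the graded, bi-modal or free rule, respectively. For the graded rule, also $\E\sum_{t<\tau}d(Y(t))^2\le KL^{-2}\E\tau$.
\end{lemma}

\begin{remark}
Case~1 is the setting of \cite[Theorem~10]{VN}. Here $u=0$, so the price is $p^\star$ whenever the market is open. The proof for this case needs neither smoothness of $\mu$ nor strict concavity of $V$. It is enough that $V$ be concave, non-decreasing, and twice differentiable at $y^\star=p^\star\mu(p^\star)$. Indeed, the key inequality~\eqref{eq:taylor} then holds with $\nu=y^\star V'(y^\star)$ and $\eta=0$.
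\end{remark}

\section{Lower Bounds on the Gap}

\subsection{Arbitrary policies}

A lower bound requires some randomness in the arrivals. The following condition holds, for example, when they are Poisson.

\begin{assumption}\label{ass:noise}
$\operatorname{var}(A)>0$, and there is $q>0$ such that $\Prob(B_p=0)\ge q$ for all $p$.
\end{assumption}

\begin{theorem}\label{thm:converse}
Under Assumptions~\ref{ass:main} and~\ref{ass:noise}, in either model, there are $c,K>0$ such that for all $1\le U\le\bar S$, every policy with $\avg C\le U$ satisfies
\[
\bV\le\bV^\star-c\,\Phi_K .
\]
If the plan has idle slots, the exponential term is to be deleted from $\Phi_K$.
\end{theorem}

For the polynomial terms, the condition on $B_p$ is used only through its consequence $\operatorname{var}(B_p)\ge q\mu(p)^2$. The proof uses an idea of Berry and Gallager~\cite{BG}: confining a noisy queue to a range $L$ requires a mean absolute drift of order $1/L$. We apply it to a combination of the waiting weight and the server queue, chosen so that drift in at least one direction is costly.

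The bound is relative to $\bV^\star$. In the first regime of~\eqref{eq:rates}, Theorem~\ref{thm:main} with $U=\bar S$ gives $\bV^\star-\bV_\opt\le K/\bar S^2$. So the gap to $\bV_\opt$ is also $\Omega(1/U^2)$ in that regime, once $\bar S/U$ exceeds a constant.

\subsection{Static price policies}

A static policy posts one fixed price, which may depend on $U$ and $\bar S$. Its matching decisions are unrestricted.

\begin{theorem}\label{thm:static}
Let Assumption~\ref{ass:main} hold, and consider any static policy with $\avg C\le U$, where $1\le U\le\bar S$.
\begin{enumerate}
\item[(a)] If the plan has two positive sizes, then $\bV\le\bV^\star-c$.
\item[(b)] In either model, if $\eta>0$ and $\operatorname{var}(A)>0$, then $\bV\le\bV^\star-c/\bar S$.
\end{enumerate}
\end{theorem}

{\it Discussion:} In the divisible model, $\eta>0$ exactly when demand at the unconstrained revenue maximizing price exceeds $\lambda$. Suppose this holds, server arrivals are random, and $\bar S$ is of order $U$. Then every static price has gap $\Omega(1/U)$, while $\cB$ has gap $O(1/U^2)$. So no choice of $\epsilon$ in~\cite{VN} attains the optimal order.

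In the indivisible model, consider a slack plan with two positive sizes. Every static price loses a constant. Algorithm $\cB$ has an exponentially small gap, and it posts only $p_k^\star$ and $p_{k+1}^\star$ while the market is open. The second price is needed even though demand is concave, because batches of different sizes have different marginal utilities.

\section{Conclusions}

Under Assumptions~\ref{ass:main} and~\ref{ass:noise}, and for large $U\le\bar S$, the optimal gap to $\bV^\star$ in the divisible model of~\cite{VN} is $\Theta(1/U^2)$. For indivisible customers it is given by the rates in~\eqref{eq:rates}, with two qualifications. Our upper and lower bounds have different constants in the exponent, and we do not claim that the exponential term is necessary when the plan has idle slots. We have not optimized any constants, and the algorithm needs to know the primitives.

\begin{thebibliography}{9}
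\bibitem{VN} R.~Vaze and J.~Nair, ``Non-asymptotic near optimal algorithms for two sided matchings,'' arXiv:2207.11656, 2022.
\bibitem{SK} R.~Srivastava and C.~E. Koksal, ``Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~4, 2013.
\bibitem{BG} R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.
\bibitem{Neely} M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.
\bibitem{Suk} V.~B. Sukumaran, ``On the tradeoff of average delay, average service cost, and average utility for single server queues with monotone policies,'' arXiv:1503.06382, 2015.
\bibitem{KR} J.~Kim and R.~S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Oper. Res.}, vol.~66, no.~2, 2018.
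\bibitem{QV} T.~Qu and S.~M. Varma, ``Efficiency-reward trade-off in queues with dynamic arrivals,'' arXiv:2602.00351, 2026.
\bibitem{VBMW} S.~M. Varma, P.~Bumpensanti, S.~T. Maguluri, and H.~Wang, ``Dynamic pricing and matching for two-sided queues,'' \emph{Oper. Res.}, vol.~71, no.~1, 2023.
\bibitem{HN} L.~Huang and M.~J. Neely, ``The optimality of two prices: Maximizing revenue in a stochastic communication system,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, no.~2, 2010.
\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Lemma~\ref{lem:plan}}

\begin{proof}
\emph{Concavity.} The function $R(x)=x\mu^{-1}(x)$ vanishes at $0$ and $\mu(0)$. Between them $R''<0$, since $\mu^{-1}$ is concave with negative derivative. In the interior of $\Gamma$, the Hessian of $P(m,w)=wR(m/w)$ is therefore negative semidefinite, and its kernel is the radial direction. Since $P$ is positive and homogeneous of degree one there, its radial derivative is nonzero. Hence $F=V\circ P$ has the negative definite Hessian $V'\nabla^2P+V''\nabla P\nabla P^\top$. Also, $F$ is continuous on $\Gamma$ and zero on its boundary.

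\emph{Existence of an optimum.} In the divisible model, Jensen's inequality reduces~\eqref{eq:static} to maximizing $F$ over a compact set.

In the indivisible model, take a feasible distribution and let $k=\lfloor\E m\rfloor$. Unless $m=k$ almost surely, both $\{m\le k\}$ and $\{m>k\}$ have positive probability. Replace $(m,w)$ by its conditional mean on each event. The segment joining these two means contains points with first coordinates $k$ and $k+1$, and the overall mean lies between those points. Move the mass to them, preserving the mean. By concavity, neither step decreases $\E F$. We may thus restrict to $m\le\lambda+1$. There $F$ is bounded and continuous, and the feasible distributions form a weakly compact set. So the supremum is attained. Clearly $\bV^\star>0$.

\emph{Multipliers.} Let $v(a,b)$ be the value of~\eqref{eq:static} under the constraints $\E w\le a$ and $\E m\le b$. On $(0,\infty)^2$ it is finite, concave and non-decreasing. Let $(\nu,\eta)\ge0$ be a supergradient at $(1,\lambda)$. For $(m,w)\in\cD$, we have $F(m,w)\le v(a,b)$ whenever $a>w$ and $b>m$. This gives $\ell\ge0$. Doubling $w$ strictly increases $F(m,w)$ when $m>0$. Applied to an optimal distribution, this gives $v(2,\lambda)>v(1,\lambda)$, so $\nu>0$.

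\emph{Part (a).} For an optimal distribution,
\begin{equation}\label{eq:cs}
0\le\E\ell=\nu(\E w-1)+\eta(\E m-\lambda)\le0,
\end{equation}
so $\cZ$ is nonempty. On the boundary of $\Gamma$, $\ell=\ell(0,0)+\nu w+\eta m$, which can vanish only at the origin. All other zeros are interior, and so have the stated form. The open segment between two zeros lies in the interior of $\Gamma$, and $\ell<0$ on it by strict convexity. It therefore contains no point of $\cD$. This is impossible in the divisible model. In the indivisible model, it forces the sizes of any two zeros to differ by exactly one.

\emph{Part (b).} The first order conditions follow by differentiating $\ell(m,mh(p))$ at a zero with respect to $p$ and, in the divisible model, with respect to $m$.

Suppose $\cZ$ is a pair with $k\ge1$. If $p^\star_{k+1}\ge p^\star_k$, then $V'((k+1)p^\star_{k+1})<V'(kp^\star_k)$ and $h'(p^\star_{k+1})\ge h'(p^\star_k)$, contradicting the first order conditions. So $p^\star_{k+1}<p^\star_k$. The same conditions now give $(k+1)p^\star_{k+1}>kp^\star_k$. If $\eta=0$, then
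\[
\nu(w_{k+1}-w_k)=V((k+1)p^\star_{k+1})-V(kp^\star_k)>0.
\]
For $k=0$, we have $w_1>0=w_0$ directly.

\emph{Part (c).} Everything except uniqueness follows from~\eqref{eq:cs}. If $\cZ$ is a pair, the two probabilities are determined by $\E m=\lambda$ when $\eta>0$. When $\eta=0$, they are determined by $\E w=1$, since $w_{k+1}\ne w_k$.

\emph{Part (d).} Near an interior zero, $\ell$ has vanishing first derivatives along $\cD$ and a positive definite Hessian, so $\ell\ge c\delta^2$. The origin can be a zero only in the indivisible model, since $\E w=1$. Near it, $\cD$ consists of points $(0,w)$, at which $\ell=\nu w$. By compactness, it remains to prove linear growth at infinity.

Fix $x_0\in\cZ$. If the closed convex set $\{x\in\Gamma:\ell(x)\le1\}$ were unbounded, it would contain a ray from $x_0$. A convex function bounded above on a ray is non-increasing, so $\ell\le0$ on this ray. The ray contains infinitely many points of $\cD$, contradicting (a). The set is thus bounded, and convexity gives $\ell(x)\ge c|x-x_0|$ outside a ball.
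\end{proof}

\section{Proof of Lemma~\ref{lem:exit}}

\begin{proof}
Let $\pi$ be the probability that $Y(\tau)$ is not safe. For $L\ge4$, an unsafe value has $|z|\ge L/2$. For each rule we choose a function $f$ that is minimized at $0$, and use
\[
\E f(Y(\tau))-f(0)=\E\sum_{t<\tau}\E\big[f(Y(t+1))-f(Y(t))\mid\cF_t\big].
\]
We call the summand the drift of $f$, and write $z=Y(t)$.

\emph{Free rule.} The drift of $f(z)=z^2$ is at most $K$, so $\pi L^2/4\le K\E\tau$.

\emph{Bi-modal rule.} Let $f(z)=\cosh(\zeta z)$, with $0<\zeta\le1/(2H)$. Since $\cosh(x+x')\le e^{|x'|}\cosh x$, Taylor's theorem bounds the drift by
\[
-\zeta d_{\max}|\sinh(\zeta z)|+K\zeta^2\cosh(\zeta z),
\]
with $K$ depending only on $H$. Choose $\zeta$ so that $K\zeta\le d_{\max}$. As $\cosh\le1+|\sinh|$, the drift is at most a constant. Hence $\pi(\cosh(\zeta L/2)-1)\le K\E\tau$.

\emph{Graded rule.} Let $r(z)=1-z^2/L^2$, so that $z$ is safe exactly when $r(z)>L^{-1/2}$. Take
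\[
f(z)=\max\{r(z),\tfrac12L^{-1/2}\}^{-4}.
\]
Then $1\le f\le16L^2$, and $f\ge L^2$ at unsafe points. Wherever $r>\frac12L^{-1/2}$,
\[
f'=\frac{8z\,r^{-5}}{L^2},\qquad f''=\frac{8r^{-5}}{L^2}+\frac{80z^2r^{-6}}{L^4}\le\frac{88r^{-6}}{L^2}.
\]
Let $z$ be safe. Then $L-|z|\ge Lr(z)/2>\sqrt L/2$.

If $|\Delta|\le\sqrt L/4$, the interval between $z$ and $z+\Delta$ lies in $(-L,L)$, where $|r'|\le2/L$. So $r\ge r(z)/2$ on this interval, and
\[
f(z+\Delta)-f(z)-f'(z)\Delta\le Kr(z)^{-6}\Delta^2/L^2.
\]
If $|\Delta|>\sqrt L/4$, the left side is at most $16L^2+8L^{3/2}|\Delta|$. By the exponential moment bound, this event contributes at most $L^{-2}$ to the expectation once $L$ is large.

Since $d(z)=-a_0z/(L^2r(z))$, the drift of $f$ is at most
\[
\big(K_0-8a_0z^2/L^2\big)\,r(z)^{-6}/L^2,
\]
where $K_0\ge1$ depends only on $H$. Set $a_0=K_0$. If $|z|\ge L/2$, the bracket is at most $-1$. Otherwise $r(z)\ge3/4$. In both cases the drift is at most $(K-r(z)^{-6})/L^2$. Therefore
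\[
\pi(L^2-1)+L^{-2}\,\E\sum_{t<\tau}r(Y(t))^{-6}\le KL^{-2}\E\tau .
\]
Both claims follow, because $d(z)^2\le a_0^2r(z)^{-6}/L^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Step 1: the algorithm is well defined.}
In Case~7, no valid pair of multipliers has $\eta>0$. Suppose $\cZ$ had no point of size $\lambda-1$. By Lemma~\ref{lem:plan}(a),(d), we would have $\ell\ge c$ on $\cD\cap\{m\le\lambda-1\}$. Then $\ell+(c/\lambda)(m-\lambda)\ge0$ on $\cD$, so $\eta=c/\lambda$ would be valid. This contradiction shows that the extra zero exists.

Choose $d_{\max}$ so small that the following hold whenever all desired drifts are at most $d_{\max}$ in absolute value:
\begin{itemize}
\item all probabilities in the run phase, and $\rho$, lie in $[0,1]$;
\item the prices posted in a run lie in a fixed compact subinterval of $(0,\bar p)$;
\item $|s|\le\bar m/2$.
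\end{itemize}
This is possible by continuity, together with two observations. In Cases 3, 4 and 6, $\rho=1$ identically. In Case~7, the choice of $s$ gives $s\le0$, $\rho\le1$, and $\alpha_k=-sw_k+d_k\ge0$ if $k>0$. Note also that $\eta>0$ can occur only in Cases 3, 4 and 6.

With such drifts, every coordinate changes by at most $K(1+A(t)+B(t))$ in a slot. Assumption~\ref{ass:main}(iii) then supplies the constant $H$ of Lemma~\ref{lem:exit}, and we take $a_0$ from that lemma. At a safe point, a graded drift is at most $a_0/\sqrt L$ in absolute value. This is below $d_{\max}$ for large $U$.

For large $U$ we have $U\le N\le\bar S$. Choose $\epsilon$, independently of $\gamma$, so small that
\[
U/8\le C_j\le U/4\quad(j\in J_+),\qquad N/4\le\hat S\le3N/4
\]
whenever all coordinates are safe. Whenever the counter is used, it is at most $N\le\bar S$, and so $\hat S\le S$ by induction. All prescribed matchings are therefore feasible.

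\emph{Step 2: drifts.}
In a run slot, class $j$ receives $\alpha_j\mu_j$ customers on average and loses $b_j$. So $Y_j$ has drift $d_j$. The counter has drift $\rho\lambda-\bar m-s$, which equals $d_S$ outside Case~6. In Case~6, $Y_S$ has drift $-s-d_C/\kappa=d_S$.

Since $\sum_j\theta_jw_j=1$, we have $u=\kappa s+d_C$. Thus $u=0$ in Cases 1 and 5, and $u=-\kappa d_S$ in Case~6. Let $\mathcal G$ be the set of coordinates that use the graded rule. In every case,
\begin{equation}\label{eq:u}
u^2+s^2\,\mathbf 1\{\text{divisible model}\}\le K\sum_{n\in\mathcal G}d_n^2 .
\end{equation}

\emph{Step 3: cycle lengths.}
Each cycle starts with no customers and with $\hat S=0$, and uses only its own history. The cycles are thus i.i.d. Number the slots of a run $0,\dots,\tau-1$. A run ends either at an unsafe point or at its time limit, and the latter has probability at most $e^{-U}\E\tau$. By Lemma~\ref{lem:exit} and the union bound,
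\begin{equation}\label{eq:tau}
\frac1{\E\tau}\le e^{-U}+K\sum_n\psi_n ,
\end{equation}
where $\psi_n$ is the rate in that lemma for coordinate $n$. In particular, $\E\tau\ge cU^2$.

Let $Q=A(\tau-1)+B(\tau-1)$. Before the flush, $C(\tau)\le U/2+Q$ and $\hat S(\tau)\le N+Q$. For $l\in\{1,2\}$,
\begin{equation}\label{eq:Q}
\E Q^l\le U^l+\E\sum_{t<\tau}(A(t)+B(t))^l\,\mathbf 1\{A(t)+B(t)>U\}\le U^l+Ke^{-cU}\E\tau .
\end{equation}
Clearing $x$ customers takes at most $K(x+1)$ slots on average, since $\Prob(A\ge1)>0$. Filling one class takes at most $KU$ slots on average. The surplus $O$ is at most the number of arrivals in the last of those slots. Wald's identity, applied to the sum of $B(t)^2$ over these slots, gives $\E O^2\le KU$. Waiting for servers takes at most $KN$ slots on average. So the cycle length $T_{\rm cyc}$ satisfies
\begin{equation}\label{eq:cyc}
\E\tau\le\E T_{\rm cyc}\le\E\tau+K(N+\E Q).
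\end{equation}

\emph{Step 4: queue length.}
We bound the expected sum of $(C(t)-U/2)^+$ over a cycle. The run contributes nothing. Each surplus in the fill phase contributes at most $K\E[O(O+1)]\le KU$. The flush contributes at most $K\E[Q(Q+1)]$. By the renewal reward theorem, \eqref{eq:Q}, and $\E\tau\ge cU^2$, we get $\avg C\le U/2+K$. This is at most $U$ for large $U$.

\emph{Step 5: profit.}
Consider a class $j$ batch $M$ matched during a run, with size $m$, revenue $y$ and weight $w$. Put $\Sigma_1=\sum_{i\in M}(p_i-p_j^\star)$ and $\Sigma_2=\sum_{i\in M}(p_i-p_j^\star)^2$. Then $\Sigma_1^2\le m\Sigma_2$, and
\[
y-jp_j^\star=\Sigma_1+(m-j)p_j^\star,\qquad
w-w_j\le h'(p_j^\star)\Sigma_1+(m-j)h(p_j^\star)+K\Sigma_2 .
\]
Here $m-j$ equals $s$ in the divisible model and $0$ in the indivisible model. Lemma~\ref{lem:plan}(b) therefore gives
\[
V'(jp_j^\star)(y-jp_j^\star)\ge\nu(w-w_j)+\eta(m-j)-K\Sigma_2 .
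\]
Expanding $V$ at $jp_j^\star$ and using $\ell(j,w_j)=0$, we obtain
\begin{equation}\label{eq:taylor}
V(y)\ge\bV^\star+\nu(w-1)+\eta(m-\lambda)-K\Sigma_2-K(m-j)^2 .
\end{equation}
An empty batch is chosen in a run only if the origin is in $\cZ$. In that case~\eqref{eq:taylor} holds too, with $j=0$ and $\Sigma_2=0$.

Sum~\eqref{eq:taylor} over the run and take expectations. The terms are bounded as follows.
\begin{itemize}
\item The weight arriving in a run slot has conditional mean $1$. The weight left at time $\tau$ is at most $KC(\tau)$. Hence $\E\sum_{t<\tau}(w(t)-1)\ge-K\E C(\tau)$.
\item If $\eta>0$, then $\rho=1$, and so $\E\sum_{t<\tau}(m(t)-\lambda)\ge-\E\hat S(\tau)$.
\item Customers from the fill phase contribute nothing to $\Sigma_2$. A customer arriving in run slot $t$ contributes at most $Ku(t)^2$ in total, and at most $\mu(0)$ customers arrive per slot on average. By~\eqref{eq:u} and Lemma~\ref{lem:exit}, the two error terms in~\eqref{eq:taylor} have expected total at most $K\sum_{n\in\mathcal G}L_n^{-2}\,\E\tau$.
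\end{itemize}
The utility outside runs is nonnegative. The renewal reward theorem, with~\eqref{eq:Q} and~\eqref{eq:cyc}, now gives
\[
\bV^\star-\bV_\cB\le K\Big(\sum_{n\in\mathcal G}L_n^{-2}+\frac N{\E\tau}+e^{-cU}\Big).
\]
It remains to substitute~\eqref{eq:tau}.
\begin{itemize}
\item In Cases 1, 2, 3 and 7, the bound is $KU^{-2}$.
\item In Case~4, it is $K(U^{-2}+NU^{-4}+N^{-1})\le K(U^{-2}+\bar S^{-1})$.
\item In Case~5, $\mathcal G$ is empty and the bound is $Ke^{-cU}$.
\item In Case~6, it is $K(N^{-2}+Ne^{-c_1U})$, for some $c_1>0$ that does not depend on $\gamma$. Taking $\gamma=c_1/3$ gives $K(\bar S^{-2}+e^{-2\gamma U})$.
\end{itemize}
This proves the first profit inequality, and Lemma~\ref{lem:ub} gives the second.

Finally, $\bV_\cB\ge\bV^\star/2$ for large $U$. Since $\bV_\cB\le V(\bar p\avg m)$, the throughput $\avg m$ is bounded away from zero. By Little's law, the mean delay is $O(U)$.
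\end{proof}

\section{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:static}}

Fix a policy with $\avg C\le U$, and let $g=\bV^\star-\bV\ge0$. We may assume that $g$ is below a small constant, since otherwise there is nothing to prove. In this appendix, $\cF_t$ contains the history up to and including the decisions of slot $t$.

Because $h$ is unbounded, we truncate it. For a constant $\hat p<\bar p$, let $\tilde h(p)=h(\min\{p,\hat p\})$, and define
\[
\tilde w(t)=\sum_{i\in M(t)}\tilde h(p_i),\qquad
\chi(t)=1-\mu(p(t))\tilde h(p(t))\in[0,1],\qquad
\tilde\ell(t)=\ell(m(t),\tilde w(t)).
\]
Let $\delta(t)$ be the distance from $(m(t),\tilde w(t))$ to $\cZ$. Let $\omega(t)$ be the number of servers turned away in slot $t$.

\begin{lemma}\label{lem:conc}
One can choose $\hat p$, independently of the policy, so that each of $\avg{\tilde\ell}$, $\avg{1-\tilde w}$, $\avg\chi$, $\eta\avg{\lambda-m}$ and $\eta\avg\omega$ lies in $[0,Kg]$. Moreover, $\avg\delta\le K\sqrt g$.
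\end{lemma}

\begin{proof}
Write $\ell_0=\ell(0,0)$. In the divisible model $\ell_0>0$, and we choose $y_0>0$ with $V(2y_0)\le\ell_0/2$. In the indivisible model, let $y_0=\bar p/2$. Since $h'(p)\to\infty$ as $p\to\bar p$, we can pick $\hat p\ge\bar p/2$ with $\nu h'(\hat p)\ge2V'(y_0)$. We claim that every batch satisfies
\begin{equation}\label{eq:trunc}
\ell_0+\nu w+\eta m-V(y)\ge\tfrac12\ell(m,\tilde w)+\tfrac\nu2(w-\tilde w).
\end{equation}
Let $\tilde y=\sum_i\min\{p_i,\hat p\}$, so that $V(\tilde y)\le F(m,\tilde w)$ by~\eqref{eq:F}. If no price exceeds $\hat p$, the claim follows from $\ell\ge0$. If $\tilde y\ge y_0$, it follows from
\[
V(y)-V(\tilde y)\le V'(y_0)(y-\tilde y)\le\frac{V'(y_0)}{h'(\hat p)}(w-\tilde w)\le\frac\nu2(w-\tilde w).
\]
These two cases cover the indivisible model. In the remaining case, $y\le2\tilde y<2y_0$. The left side of~\eqref{eq:trunc} is then at least $\frac12(\ell_0+\nu w+\eta m)$, which suffices because $F\ge0$.

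Since $\bV^\star=\ell_0+\nu+\eta\lambda$, inequality~\eqref{eq:trunc} gives
\[
\bV^\star-V(y(t))\ge\tfrac12\tilde\ell(t)+\tfrac\nu2(1-\tilde w(t))+\tfrac\nu2(1-w(t))+\eta(\lambda-m(t)).
\]
Departures cannot exceed arrivals, so for every $T$,
\[
\E\sum_{t<T}(1-w(t))\ge0,\qquad
\E\sum_{t<T}(1-\tilde w(t))\ge\E\sum_{t<T}\chi(t),\qquad
\E\sum_{t<T}(\lambda-m(t))\ge\E\sum_{t<T}\omega(t).
\]
Each of the four terms thus has a nonnegative expected sum, and the first assertion follows. By Lemma~\ref{lem:plan}(d), $\delta\le K(\tilde\ell+\tilde\ell^{1/2})$. Jensen's inequality gives the second assertion.
\end{proof}

The next lemma is a form of the drift argument of~\cite{BG} that allows history dependent policies. We write $D^\pm=\max\{\pm D,0\}$.

\begin{lemma}\label{lem:drift}
Let $Z$ be adapted, with $Z(0)=0$ and $Z(t+1)=Z(t)+\xi(t)+D(t)$. Suppose that $D(t)$ is integrable, $\E[\xi(t)\mid\cF_t]=0$ and $\E[\xi(t)^4\mid\cF_t]\le H$. Suppose also that, for some $L\ge1$ and $\sigma>0$,
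\[
\avg{|Z|}\le L,\qquad\big\langle\mathbf 1\{\E[\xi(t)^2\mid\cF_t]<\sigma^2\}\big\rangle\le1/4 .
\]
Then $\avg{D^+}\ge c/L$ and $\avg{D^-}\ge c/L$, where $c>0$ depends only on $H$ and $\sigma$.
\end{lemma}

\begin{proof}
The function $f(z)=\sqrt{L^2+z^2}$ is convex and $1$-Lipschitz, and $f''\ge c/L$ on $[-5L,5L]$. Hence
\[
f(z+\xi+D)\ge f(z)+f'(z)\xi+\frac cL\min\{\xi^2,1\}\,\mathbf 1\{|z|\le4L\}-|D| .
\]
When the conditional variance is at least $\sigma^2$, the Paley--Zygmund inequality gives $\E[\min\{\xi(t)^2,1\}\mid\cF_t]\ge c$. By Markov's inequality, for large $T$, this condition and $|Z(t)|\le4L$ hold together in at least $T/3$ of the first $T$ slots on average. So for large $T$,
\[
\sum_{t<T}\E|D(t)|\ge\frac{cT}L-\E|Z(T)|,\qquad\Big|\sum_{t<T}\E D(t)\Big|\le\E|Z(T)| .
\]
Now $2D^\pm=|D|\pm D$, and $\E|Z(T)|\le2L$ for infinitely many $T$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
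It suffices to prove each term of $\Phi_K$ separately. Let $X(t)\le h(\hat p)C(t)$ be the total truncated weight of the waiting customers. Then
\begin{align*}
X(t+1)&=X(t)+\xi_X(t)+1-\tilde w(t)-\chi(t),&\xi_X(t)&=\big(B(t)-\mu(p(t))\big)\tilde h(p(t)),\\
S(t+1)&=S(t)+\xi_S(t)+\lambda-m(t)-\omega(t),&\xi_S(t)&=A(t)-\lambda .
\end{align*}
Given $\cF_t$, the two noise terms are independent and centred, with bounded fourth moments. The conditional variance of $\xi_X(t)$ is at least $q(1-\chi(t))^2$.

\emph{Balanced plans, including rigid ones.} Apply Lemma~\ref{lem:drift} with $Z=X$, $D=1-\tilde w-\chi$, $L=KU$ and $\sigma^2=q/4$. The variance condition holds because $\avg{\mathbf 1\{\chi>1/2\}}\le Kg\le1/4$.

The set $\cZ$ has at most two points, and one of them has weight $1$. So either all its points have weight at least $1$, or all have weight at most $1$. In the first case $D^+\le\delta$, and in the second $D^-\le\delta+\chi$. By Lemma~\ref{lem:conc}, $c/U\le K\sqrt g$. Thus $g\ge c/U^2$.

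\emph{Rigid plans.} Apply Lemma~\ref{lem:drift} with $Z=S$, $D=\lambda-m-\omega$ and $L=\bar S$. Either all points of $\cZ$ have size at least $\lambda$, or all have size at most $\lambda$.

In the first case, $m<\lambda$ implies $\delta\ge\lambda-m\ge1$, as $m$ and $\lambda$ are integers. Lemma~\ref{lem:plan}(d) then gives $D^+\le K\tilde\ell$. In the second case, the same reasoning gives $D^-\le K\tilde\ell+\omega$. Since $\eta>0$, Lemma~\ref{lem:conc} yields $g\ge c/\bar S$.

\emph{Unbalanced tight plans.} Both points of $\cZ$ belong to the plan, whose mean is $(\lambda,1)$. They therefore lie on the line $w-1=\kappa(m-\lambda)$, with $\kappa\ne0$. Apply Lemma~\ref{lem:drift} with $Z=X-\kappa S$, $L=K\bar S$ and $\sigma^2=\kappa^2\operatorname{var}(A)$. Here
\[
D=\big[1-\tilde w+\kappa(m-\lambda)\big]-\chi+\kappa\omega .
\]
The bracket is at most $K\delta$ in absolute value, and $\kappa\omega$ has a fixed sign. So $D^-\le K\delta+\chi$ if $\kappa>0$, and $D^+\le K\delta$ if $\kappa<0$. By Lemma~\ref{lem:conc}, $g\ge c/\bar S^2$.

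\emph{Unbalanced plans without idle slots.} The model is indivisible and the origin is not in $\cZ$. A slot with no match thus has $\tilde\ell=\ell_0>0$. Let $n=\lfloor2U\rfloor+1$. If $C(t)\le2U$ and no customer arrives in slots $t,\dots,t+n-1$, then one of these slots has no match. Therefore
\[
\sum_{t'=t}^{t+n-1}\Prob(m(t')=0)\ge q^n\,\Prob(C(t)\le2U).
\]
Averaging over $t$ and using Markov's inequality gives $n\avg{\mathbf 1\{m=0\}}\ge q^n/2$. By Lemma~\ref{lem:conc}, $g\ge cq^n/n\ge ce^{-KU}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $p$ be the static price.

(a) Every point $(m(t),\tilde w(t))$ lies on the line $w=m\tilde h(p)$. The two points of $\cZ$ are linearly independent, because $p_k^\star\ne p_{k+1}^\star$. So any line through the origin is at distance at least $c$ from one of them. Let $(j,w_j)$ be the other point. Then in every slot,
\[
|(m(t),\tilde w(t))-(j,w_j)|\le K\delta(t).
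\]
Averaging and applying Lemma~\ref{lem:conc} gives
\[
|1-w_j|+\eta|\lambda-j|\le K\sqrt g .
\]
If the plan is unbalanced, then $w_j\ne1$ for both sizes. If it is balanced, then $\eta>0$ and $k<\lambda<k+1$. In either case the left side is at least a positive constant, so $g\ge c$.

(b) Since $\E C(T)\ge(\mu(p)-\lambda)T$ and $\avg C<\infty$, we have $\mu(p)\le\lambda$. Apply Lemma~\ref{lem:drift} with $Z=S-C$, $L=2\bar S$ and $\sigma^2=\operatorname{var}(A)$. The matchings cancel, leaving $D=\lambda-\mu(p)-\omega$. Hence $D^-\le\omega$, and so $\avg\omega\ge c/\bar S$. As $\eta>0$, Lemma~\ref{lem:conc} gives $g\ge c/\bar S$.
\end{proof}

\end{document}
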